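# An Asymptotically Sharp Lower Bound for the Risk at the Origin of Minimax Estimators of a Multivariate Normal Mean

Claude

*Autonomous unpublished manuscript*

We ask how small the quadratic risk at the origin of an estimator of a $p$-variate normal mean can be when its maximum risk is at most $N$. The least value is found up to a factor $1+o(1)$ as $N\to\infty$, uniformly in $3\le p\le N$. The case $N=p$ is that of minimax estimators. The bound is attained asymptotically by admissible estimators in Maruyama's two-parameter class, and to second order by a proper Bayes member of that class. As $p\to\infty$, equivariant minimax estimators whose shrinkage function is nondecreasing or satisfies Stein's differential inequality miss the bound by a factor of at least $\exp\{(1+o(1))\sqrt{(3/8)p\log p}\}$.

*Key words and phrases:* admissible, minimax, generalized Bayes, restricted risk, quadratic loss.

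## 1. INTRODUCTION

Suppose that $X\sim N_p(\theta,I_p)$ with $p\ge3$, and that an estimator $\delta$ of $\theta$ is judged by $R(\theta,\delta)=E\|\delta(X)-\theta\|^2$. It is minimax when its risk never exceeds $p$. For the equivariant estimator $\delta_\phi(X)=(1-\phi(W)/W)X$, where $W=\|X\|^2$, minimaxity is usually derived from Stein's (1981) condition

$$4w\phi'(w)+\phi(w)\{2(p-2)-\phi(w)\}\ge0. \tag{1.1}$$

Baranchik's (1970) estimators, with $\phi$ nondecreasing and $0\le\phi\le2(p-2)$, are the standard examples.

Maruyama (1998) studied the generalized Bayes estimators $\delta_{a,b}$ for the priors

$$\theta\mid\lambda\sim N_p\big(0,\lambda^{-1}(1-\lambda)I_p\big),\qquad \pi(\lambda)\propto\lambda^{-a}(1-\lambda)^b,\quad 0<\lambda<1 .$$

The line $b=0$ contains the estimators of Strawderman (1971), and the line $a=b+2$ those of Alam (1973). Maruyama proved that $\delta_{a,b}$ is admissible for $a\le2$ and $b>-1$, and is also minimax if $a\ge3-p/2$ and $b\ge-(a+p/2-3)/p$. The prior is proper for $a<1$. He showed that $\phi$ is not monotone for $b<0$, and argued that such estimators deserve attention. Fourdrinier, Strawderman and Wells (1998) and Maruyama and Matsuda (2023, 2024) obtained further sufficient conditions for minimaxity. All of these results rest on (1.1).

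Lowering $b$ reduces the risk at the origin. We ask how far this reduction can go, whether an estimator outside the class can do better, and how much is gained by giving up monotonicity. For $N\ge p$, put

$$\rho(p,N)=\inf\{R(0,\delta):\ \sup_\theta R(\theta,\delta)\le N\},\qquad \rho_p=\rho(p,p),$$

where the infimum is over all estimators. By translation, $\rho_p$ is a lower bound for the risk of any minimax estimator at any point.

This is a restricted Bayes problem in the sense of Hodges and Lehmann (1952). It is the problem of "doing well at a point" of Bickel (1983), who found $\log\rho(1,N)\sim-N/2$ as $N\to\infty$. Johnstone (1994) obtained higher-order terms in a closely related univariate problem, and Brown and Low (1996) gave a general two-point inequality. Berger (1982) and Chen (1988) treated multivariate restricted Bayes problems by placing the constraint on the unbiased estimate of risk, which for $N=p$ means imposing (1.1). To our knowledge, no asymptotic equivalent of $\rho_p$ has been given.

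We determine $\rho(p,N)$ up to a factor $1+o(1)$ as $N\to\infty$, uniformly in $3\le p\le N$ (Theorem 2.3). Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $N=p\to\infty$ the result is

$$\rho_p\sim\sqrt{12}\,e^{-41/18}\Big(\frac p{48\pi}\Big)^{-7/72}\Big(\frac2e\Big)^{p/2}\exp\Big[-\sqrt{\frac{3p}8}\Big\{z+\frac{\bar\Phi(z)}{\varphi(z)}\Big\}\Big],\qquad z=\sqrt{\log\frac p{48\pi}} . \tag{1.2}$$

Maruyama's class attains this bound asymptotically. Fix $a\le2$, or take $a=b+2$, and let $b^*$ be the smallest $b$ for which $\delta_{a,b}$ is minimax. Then

$$\frac{R(0,\delta_{a,b^*})}{\rho_p}=1+(1+o(1))\sqrt{\frac{8\log p}{3p}} . \tag{1.3}$$

If instead $a\sim-\sqrt{(2/3)p\log p}$, the estimator is proper Bayes and the ratio is $1+o(\sqrt{\log p/p})$. Thus Alam's line is optimal to first order only, while the two-parameter class is optimal to second order.

Finally, let $\rho_p^+$ be the least risk at the origin among minimax $\delta_\phi$ for which $\phi$ is nondecreasing or satisfies (1.1). We show that $\rho_p^+>\rho_p$ for every $p\ge3$, and that

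$$\log(\rho_p^+/\rho_p)\sim\sqrt{(3/8)\,p\log p}\qquad(p\to\infty). \tag{1.4}$$

So (1.1) cannot establish the minimaxity of the estimators in (1.3), and we work with the risk function itself. The lower bound uses a prior carried by a point and a sphere, the analogue of the two- and three-point priors of the univariate literature. The formulas are asymptotic, and we make no claim about their accuracy in small dimensions.

## 2. THE MAIN RESULT

Write $\nu=\|\theta\|^2$. Let $f_n$ be the $\chi^2_n$ density, $f_{p,\nu}$ the density of $W$, and $m=\bar\Phi/\varphi$. For large $N$, define $\gamma$, $\sigma>0$, $z>0$ and $\zeta$ by

$$\gamma=\frac N{N+p},\qquad\sigma^2=4N+2p,\qquad\gamma N\varphi(z)=\sigma,\qquad\zeta=z+m(z), \tag{2.1}$$

and put

$$T=N+p+\sigma\zeta+\kappa(z^2-1)+4+\frac2\gamma-2\gamma,\qquad\kappa=\frac{4(p+3N)}{3\sigma^2}. \tag{2.2}$$

Note that $1/2\le\gamma<1$, $\sigma^2=2(N+p)(1+\gamma)$ and $z^2=\log N+O(1)$. We also use

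$$r=N^{1/8},\qquad w_0=p+0.8N .$$

Fix $A\ge1$. In Sections 2.1–2.3, limits are taken as $N\to\infty$, uniformly in $3\le p\le N$ and in the other parameters over their stated ranges. Constants $C$ depend only on $A$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$.

### 2.1. The Generalized Bayes Estimators near $b=-1$

For $a\le2$ and $-1<b<0$, let

$$\varepsilon=b+1,\qquad\alpha=p-2a+2\ge1,\qquad c=\alpha/2+\varepsilon,\qquad\beta=2c-p>-2 .$$

Let $M$ be Kummer's confluent hypergeometric function. Maruyama (1998) showed that the marginal density of $X$ is proportional to $e^{-w/2}M(\varepsilon,c,w/2)$, and that the shrinkage function of $\delta_{a,b}$ is

$$\phi(w)=\alpha\Big\{1-\frac{M(\varepsilon-1,c,w/2)}{M(\varepsilon,c,w/2)}\Big\}. \tag{2.3}$$

Define

$$H(w)=M(\varepsilon,c,w/2)-1,\qquad h=\frac{2H'}H,\qquad Q=\frac H{1+H},\qquad g=hQ .$$

Then $\delta_{a,b}(X)=g(W)X$. Since $g(w)=1-E(\lambda\mid W=w)$, the function $g$ is increasing and $0<g<1$. Also $Q$ is a distribution function, with $Q'=hQ(1-Q)/2$. Kummer's differential equation takes the two equivalent forms

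$$\{2wH'f_{2c}\}'=\varepsilon(1+H)f_{2c},\qquad 2wg'=(w-2c)g-wg^2+2\varepsilon . \tag{2.4}$$

Let $t$ be the solution of $H(t)=1$. We shall see that $\delta_{a,b}$ changes near $W=t$ from almost zero to almost $(1-\alpha/W)X$. The relevant parameters are those with

$$-A\sqrt{N\log N}\le a\le2,\qquad-1<b<0,\qquad|t-T|\le1 . \tag{2.5}$$

For these, $\alpha-p$ and $\beta$ are $O(\sigma z)$. We write $R_{a,b}(\nu)$ for the risk of $\delta_{a,b}$.

**THEOREM 2.1.** *For $a\le2$ and $-1<b<0$,*

(A) $R_{a,b}(\nu)=\nu+4\varepsilon-E_\nu G(W)$, *where* $G=wg^2+2\beta g\ge-4$.

*Under (2.5), the following also hold for large $N$.*

(B) *We have $\varepsilon\le e^{-N/54}$. For $w\ge w_0$, we have $h(w)=1-\alpha/w+O(\alpha/w^2)$ and $1/3\le h(w)\le1$.*

(C) $R_{a,b}(0)\sim2Nf_p(t)$ *and* $\int_0^{t-r}wg^2f_p\,dw=o(f_p(t))$.

(D) $\varepsilon\sim Nf_\alpha(t)$.

On Alam's line $\beta=0$, and (A) gives the exact value $R_{a,b}(0)=2(b+1)$.

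*Proof.* By Stein's identity and (2.4),

$$E[\theta^\top\delta_{a,b}]=E[(W-p)g-2Wg']=E[Wg^2+\beta g]-2\varepsilon .$$

Expanding the loss gives (A).

For (B), put $x=w/2$, $u_n=(\varepsilon)_nx^n/\{(c)_nn!\}$ and $v_n=u_n/(n-1+\varepsilon)$, so that $H=\sum_{n\ge1}u_n$. Formula (2.3) says that

$$1+H-2H'=\frac\alpha w\Big\{H+(1-\varepsilon)\sum_{n\ge1}v_n\Big\}.$$

Separating the term $v_1=x/c$, we get

$$h=1-\frac\alpha w-\frac{\alpha(1-\varepsilon)}{wH}\sum_{n\ge2}v_n+\frac{\varepsilon'}H,\qquad\varepsilon'=1-(1-\varepsilon)\Big(1-\frac\varepsilon c\Big)\in(0,3\varepsilon]. \tag{2.6}$$

Let $w\ge p+0.6N$, so that $c\le2x/3$, and let $j=\lceil x/12\rceil$. For $2\le n<j$,

$$\frac{v_n}{v_{n+1}}=\frac{(n+1)(n+c)}{(n-1+\varepsilon)x}\le\frac34\cdot\frac{n+1}{n-1}.$$

Hence $v_n\le(1+j-n)^2(3/4)^{j-n}v_j$, and

$$\sum_{n\ge2}v_n\le C\sum_{n\ge j}v_n\le CH/w .$$

Now (2.6) gives $h\ge1/3$ on $[p+0.6N,\infty)$. Since $H\ge u_1\ge\varepsilon$ at the left endpoint,

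$$\varepsilon/H(w)\le e^{-(w-p-0.6N)/6}\le e^{-w/54}\qquad(w\ge w_0).$$

Taking $w=t$ bounds $\varepsilon$, and substitution in (2.6) gives the rest of (B).

We record two consequences. First, $h=\gamma+o(1)$ for $|w-t|\le\sigma$. Second,

$$|Q(w)-1_{\{w>t\}}|\le e^{-|w-t|/6}\quad(w\ge w_0),\qquad\max(g,H)\le e^{-N/30}\quad(w\le w_0). \tag{2.7}$$

For (C), part (B) gives $(\log Hf_p)'=(p-\alpha+O(1))/(2w)$ on $[w_0,\infty)$. Therefore

$$H(w)f_p(w)=f_p(t)\exp\{O(z|w-t|/\sqrt N)\}\qquad(w\ge w_0). \tag{2.8}$$

The integrand of $R_{a,b}(0)$ is $wg^2f_p=2wh\,Hf_p\,Q'$. By (2.7) and (2.8), its integral over $|w-t|\le r$ is $(2+o(1))Nf_p(t)$, and its integral over the rest of $[w_0,\infty)$ is a negligible multiple of $f_p(t)$.

It remains to treat $[0,w_0]$. The function $wH'f_p$ increases on $[0,1]$, and $w^{\beta/2}\cdot wH'f_p$ increases everywhere by (2.4). Thus for $w\le w_0$,

$$wg^2f_p\le2g(w_0)\,wH'f_p\le2e^{-N/30}w_0^{1+|\beta|/2}H'(w_0)f_p(w_0)\le e^{-N/30+o(N)}f_p(t),$$

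where the last step uses (2.8). This proves (C).

For (D), integrate the first form of (2.4) to get

$$th(t)f_{2c}(t)=\varepsilon\int_0^t(1+H)f_{2c}\,dw .$$

The integral tends to one, because $P(\chi^2_{2c}\le w_0)\to1$, $H=o(1)$ on $[0,w_0]$, and $H\le1$ on $[0,t]$. Also $th(t)\sim N$ and $f_{2c}(t)/f_\alpha(t)=\exp\{O(\varepsilon\log N)\}\to1$. ∎

### 2.2. The Maximum Risk

We need some facts on the noncentral chi-square distribution. Let

$$L(w)=\frac{f_{p,\nu}(w)}{f_p(w)}=e^{-\nu/2}\sum_{n\ge0}\frac{(\nu w/4)^n}{(p/2)_n\,n!},\qquad\ell=\frac{2L'}L .$$

Part (A) of the next lemma is a form of the familiar bounds for ratios of Bessel functions; see Amos (1974). Part (C) is the Edgeworth expansion. We include proofs because uniformity in $p$ is needed.

**LEMMA 2.1.** (A) *For $\nu,w>0$ we have $w\ell^2\le\nu$, and there is $\vartheta=\vartheta(w)\in[0,1]$ such that*

$$1-\frac pw-\ell=\frac{w-p-\nu}{w(1+\ell)}-\frac{2\vartheta}w,\qquad(\log f_{p,\nu})'=-\frac{w-p-\nu}{2w(1+\ell)}-\frac{1-\vartheta}w .$$

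(B) *If $d=t-p-\nu>0$, then $(\log f_{p,\nu})'\le-d/(4t)$ on $[t,\infty)$. In particular, $E_\nu(W-t)_+\le(4t/d)P_\nu(W>t)$.*

(C) *Let $|\nu-N|\le\sigma$ and $\sigma_\nu^2=2p+4\nu$. Uniformly in real $y$,*

$$P_\nu\Big(\frac{W-p-\nu}{\sigma_\nu}>y\Big)=\bar\Phi(y)+\frac{4(p+3\nu)}{3\sigma_\nu^3}(y^2-1)\varphi(y)+O\Big(\frac{(1+|y|^5)\varphi(y)}N+N^{-3/2}\Big).$$

*Proof.* The series gives $4wL''+2pL'=\nu L$, that is,

$$2w\ell'+w\ell^2+p\ell=\nu .$$

Let $j_k$ be the positive zeros of the Bessel function $J_{p/2-1}$. Then $L(w)=L(0)\prod_k(1+\nu w/j_k^2)$ (Abramowitz and Stegun, 1964, 9.5.10). Hence $\ell=\sum_k2/(w+j_k^2/\nu)$ and $0\le-w\ell'\le\ell$. It follows that $w\ell^2\le\nu$. Moreover,

$$(w-p-w\ell)(1+\ell)=w-p-\nu+2w\ell' .$$

Together with $(\log f_{p,\nu})'=\{\ell-1+(p-2)/w\}/2$, this proves (A) with $\vartheta=-w\ell'/(1+\ell)$.

For $w\ge t>p+\nu$ we have $\ell\le1$ and $(w-p-\nu)/w\ge d/t$, which gives (B).

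The $j$th cumulant of $W$ is $2^{j-1}(j-1)!(p+j\nu)$, and $|Ee^{i\xi W}|\le\exp\{-2\nu\xi^2/(1+4\xi^2)\}$. Compare the characteristic function of $(W-p-\nu)/\sigma_\nu$ with its Edgeworth approximation through order $N^{-1}$. For $|\xi|\le\log N$ they differ by $O(N^{-3/2}(|\xi|^5+|\xi|^9)e^{-\xi^2/2})$. For $|\xi|>\log N$ both are negligible. Esseen's smoothing inequality (Feller, 1971, Section XVI.3), with cutoff $N^{3/2}$, gives (C). ∎

The next theorem explains the definition of $T$.

**THEOREM 2.2.** *Assume (2.5) and write $t=T+s$.*

(A) $\max_{|\nu-N|\le\sigma}R_{a,b}(\nu)=N+s+o(1)$.

(B) *For large $N$, $R_{a,b}(\nu)<N$ whenever $|\nu-N|\ge\sigma$.*

*Proof.* Let $K(w)=(w-p)^2/w$. For $w\ge w_0$, Theorem 2.1(B) gives $wh+\beta=w-p+O(1)$. Since $wh^2+2\beta h=\{(wh+\beta)^2-\beta^2\}/w$, we obtain

$$G(w)=\{K(w)+O(z^2)\}Q^2+2\beta hQ(1-Q)\qquad(w\ge w_0). \tag{2.9}$$

We have $0<K'<1$ on this range, and Taylor's formula at $N+p$ gives

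$$K(t)=\gamma N+\gamma(2-\gamma)\sigma\zeta+O(z^2). \tag{2.10}$$

For (A), let $\nu=N+\sigma u$ with $|u|\le1$, and put

$$y=\zeta-u,\qquad\Delta=t-N-p-\sigma\zeta=O(z^2),\qquad\psi=\frac{\varphi(y)}{\varphi(z)}=\frac{\gamma N\varphi(y)}\sigma .$$

Then $|y-z|\le2$ and $\psi=e^{O(z)}=N^{o(1)}$. For $|v|\le r$,

$$\frac{t+v-p-\nu}{\sigma_\nu}=y+\frac{\Delta+v-2uy}\sigma+O(N^{-7/8}).$$

Lemma 2.1(C) therefore yields, uniformly for $|v|\le r$,

$$P_\nu(W>t+v)=\bar\Phi(y)-\frac{\varphi(y)}\sigma\{\Delta+v-2uy-\kappa(y^2-1)+o(1)\}. \tag{2.11}$$

We first show that

$$E_\nu G(W)=K(t)E_\nu Q(W)^2+o(\psi). \tag{2.12}$$

By (2.7) and (2.9), the difference $G-K(t)Q^2$ is negligible for $w<w_0$. For $w\ge w_0$ it is

$$O\big((z^2+w-t)1_{\{w>t\}}+\sigma ze^{-|w-t|/6}\big).$$

By (2.11), $P_\nu(W>t)=O(\psi/(z\sqrt N))$. Since $t-p-\nu\sim\sigma z$, Lemma 2.1(B) gives $E_\nu(W-t)_+=O(\psi/z^2)$. Again by (2.11), each unit interval in $[t-r,t+r]$ has probability $O(\psi/N)$, so $E_\nu e^{-|W-t|/6}=O(\psi/N)$. These bounds prove (2.12).

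Let $V$ be independent of $W$ with distribution function $Q^2$, so that $E_\nu Q(W)^2=P_\nu(W>V)$. Let $\Lambda(x)=e^x/(1+e^x)$. For bounded $v$ we have $Q(t+v)=\Lambda(\gamma v/2)+o(1)$. The distribution $\Lambda^2$ has mean $\int(\Lambda-\Lambda^2)\,dx=1$. By (2.7) it follows that

$$E(V-t)=2/\gamma+o(1),$$

and that the event $|V-t|>r$ contributes negligibly. Hence $E_\nu Q(W)^2$ equals the right side of (2.11) with $v=2/\gamma$.

Since $\zeta m(y)\to1$ and $\sigma^2/N=2(1+\gamma)/\gamma$, we also have

$$\gamma(2-\gamma)\sigma\zeta\,\bar\Phi(y)=\psi\{4/\gamma+2-2\gamma+o(1)\}.$$

Combine these facts with (2.10), (2.12) and Theorem 2.1(A), and insert the value of $\Delta$ from (2.2). The result is

$$R_{a,b}(\nu)-N=\sigma u-\gamma N\bar\Phi(y)+\psi\{s+\kappa(z^2-y^2)+2-2uy+o(1)\}.$$

Put $\xi=z-y=u-m(z)$. Then $\psi=e^{z\xi-\xi^2/2}$. Since $zm(z)\to1$, the last display becomes

$$R_{a,b}(\nu)-N=\sigma\int_0^\xi\big(1-e^{zx-x^2/2}\big)\,dx+\psi\{s+O(z|\xi|)+o(1)\}. \tag{2.13}$$

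The integral is at most $-\xi^2/8$ for $|\xi|\le2$ and $z\ge2$. So (2.13) tends to $-\infty$ uniformly for $|\xi|\ge N^{-1/8}$. For smaller $|\xi|$ we have $\psi\to1$, and (2.13) is at most $s+o(1)$. At $\xi=0$ it equals $s+o(1)$. This proves (A).

For (B), if $\nu\le N-\sigma$, then $R_{a,b}(\nu)\le\nu+8<N$.

Next, (2.7), (2.9) and (2.10) show that $G\ge N/2$ on $[t+r,\infty)$. Hence

$$R_{a,b}(\nu)\le\nu+8-\tfrac12NP_\nu(W>t+r).$$

The probability increases with $\nu$. At $\nu=N+\sigma$, (2.11) gives $NP_\nu(W>t+r)\ge\sigma e^z/(Cz)$, which settles the range $N+\sigma\le\nu\le N+2\sigma z$. At $\nu=N+2\sigma z$ the probability tends to one by Chebyshev's inequality, which settles the range $N+2\sigma z\le\nu\le1.2N$.

Finally, let $\nu>1.2N$. Since $E_\nu W=p+\nu$ and $g=1-\phi/w$, we have $R_{a,b}(\nu)-p=E_\nu U(W)$, where

$$U=w-2p+4\varepsilon-G=2(\phi-\alpha)-\frac{(\phi-\beta)^2-\beta^2}w .$$

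For $w\ge t+r$, Theorem 2.1(B) and (2.7) give $\phi=\alpha+O(\alpha/w)$. Thus $\phi-\beta=p+O(1)$ and

$$U(w)=\{-p^2+O(Nz^2)\}/w\qquad(w\ge t+r).$$

For $w<t+r$ we have $U\le CN$. The Chernoff bound $P_\nu(W\le p+\nu-x)\le\exp\{-x^2/(4p+8\nu)\}$ shows that $P_\nu(W<t+r)\le e^{-\nu/C}$.

If $p\le N/2$, it follows that $R_{a,b}(\nu)\le p+O(z^2)<N$. If $p>N/2$, then $U\le-p^2/(2w)$ on $[t+r,\infty)$. Markov's inequality and the Chernoff bound give $P_\nu(t+r\le W\le4\nu)\ge1/3$, so

$$R_{a,b}(\nu)-p\le-\frac{p^2}{24\nu}+CNe^{-\nu/C}<0 .$$

Since $p\le N$, this proves (B). ∎

### 2.3. The Lower Bound and Its Attainment

Put

$$a^\circ=-\frac{\sigma z}{2(1+\gamma)} .$$

This number lies in $[-\sqrt{N\log N},0]$. We can now state the main theorem.

**THEOREM 2.3.** *Let $N\to\infty$ with $3\le p\le N$. Let $a$ be a number in $[-A\sqrt{N\log N},2]$, or let $a$ be tied to $b$ by $a=b+2$. The following hold uniformly in $p$ and $a$.*

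(A) $\rho(p,N)\sim2Nf_p(T)$, *with $T$ given by (2.2).*

(B) *For large $N$ there is a smallest $b=b^*$ in $(-1,0)$ for which $\delta_{a,b}$ has maximum risk at most $N$. It satisfies $1+b^*\sim Nf_{p-2a+2}(T)$.*

(C) *The admissible estimator $\delta_{a,b^*}$ satisfies*

$$\frac{R(0,\delta_{a,b^*})}{\rho(p,N)}=1+\Big\{\Big(1-\frac a{a^\circ}\Big)^2+o(1)\Big\}\frac{\sigma z}{(1+\gamma)N}.$$

For the proof, take $\nu,t'>0$ and put $\eta=1/L(t')$. Consider the prior with unit mass at the origin and mass $\eta$ spread uniformly over the sphere $\|\theta\|^2=\nu$. Its marginal density is proportional to $e^{-w/2}(1+\eta L)$. Its Bayes estimator is therefore $\ell(W)q(W)X$, where $q=\eta L/(1+\eta L)$.

Let $B$ be the Bayes risk, and let $\bar R(\nu,\delta)$ be the average risk of $\delta$ over the sphere. For every estimator $\delta$,

$$R(0,\delta)+\eta\bar R(\nu,\delta)=B+J(\delta),\qquad J(\delta)=E_0\big[(1+\eta L)\|\delta(X)-\ell qX\|^2\big]. \tag{2.14}$$

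Both $Q$ and $q$ are nearly logistic, with nearly the same slope. This makes $J(\delta_{a,b})$ small, as the next lemma shows.

**LEMMA 2.2.** *Assume (2.5), $|\nu-N|\le\sigma$ and $t'=t+o(1)$. Put $\tau=a/a^\circ$ and $D=2\sigma zf_p(t)/(1+\gamma)$. Then*

$$J(\delta_{a,b})\ge\{(1-\tau)^2+o(1)\}D,$$

*and equality holds if $t'=t$.*

*Proof.* We have

$$J(\delta_{a,b})=\int_0^\infty w(hQ-\ell q)^2(1+\eta L)f_p\,dw .$$

Write $w=t+v$, $d=t-p-\nu\sim\sigma z$ and $\mu=z/\sigma$. For $v\ge-r$, Theorem 2.1(B) and Lemma 2.1(A) give

$$h-\ell=\frac1w\Big\{\frac{d+v}{1+\ell}-\frac{\tau\sigma z}{1+\gamma}+O(1)\Big\}=O\Big(\frac{d+|v|}N\Big). \tag{2.15}$$

Recall that $\sigma^2\sim2t(1+\gamma)$. For $-r\le v\le\sigma$ we deduce

$$\ell=\gamma+o(1),\qquad h-\ell=2\mu\{1-\tau+o(1)\},\qquad(\log f_{p,\nu})'=-\mu\{1+o(1)\}. \tag{2.16}$$

In particular $\eta f_{p,\nu}(t)\sim f_p(t)$.

First consider $v\ge r$. Here $1-Q$ and $1-q$ are at most $e^{-r/6}$, and $\ell\le1$. Hence $hQ-\ell q=h-\ell+O(e^{-r/6})$ and $(1+\eta L)f_p\sim\eta f_{p,\nu}$. Since $\mu r\to0$ and $\mu\sigma\to\infty$, (2.16) shows that the range $r\le v\le\sigma$ contributes

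$$4t\mu^2\{(1-\tau)^2+o(1)\}\frac{f_p(t)}\mu=\{(1-\tau)^2+o(1)\}D .$$

This proves the inequality.

By (2.15) and Lemma 2.1(B), the range $v>\sigma$ contributes at most

$$\frac{Cf_p(t)}{N^2}\int_\sigma^\infty(N+v)(d+v)^2e^{-vd/(4t)}\,dv\le Cd\,f_p(t)\int_{\sigma d/(4t)}^\infty(1+x)^3e^{-x}\,dx=o(D).$$

Now suppose $t'=t$, and consider $|v|\le r$. Both $\log H$ and $\log(\eta L)$ vanish at $t$, so by (2.15) they differ by $O(rz/\sqrt N)$. Thus $hQ-\ell q=O(Qrz/\sqrt N)$. By (2.8),

$$Q^2(1+\eta L)f_p\le CHf_p\le Cf_p(t).$$

This range therefore contributes $O(r^3z^2)f_p(t)=o(D)$.

On $w<t-r$ we have $1+\eta L\le2$, and $\int_0^{t-r}wg^2f_p\,dw=o(D)$ by Theorem 2.1(C). Since $w\ell^2\le\nu$ and $q\le\eta L$,

$$\int_0^{t-r}w\ell^2q^2f_p\,dw\le\nu\,\eta L(t-r)\,\eta\le\nu e^{-r/6}\frac{f_p(t)}{f_{p,\nu}(t)} .$$

Lemma 2.1(B) and (2.11) give $f_{p,\nu}(t)\ge P_\nu(t<W\le t+1)=N^{-1+o(1)}$. So this term is also $o(D)$. ∎

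*Proof of Theorem 2.3.* Whether $a$ is held fixed or $a=b+2$, raising $b$ multiplies the posterior density of $\lambda$ by a strictly decreasing function. Hence $g$ increases strictly with $b$. So do $R_{a,b}(0)=E_0[Wg^2]$ and $1+H(w)=\exp\{\frac12\int_0^wg\}$.

It follows that $t$ is a continuous, strictly decreasing function of $b$. It tends to infinity as $b\downarrow-1$. For $b$ near $0$, the bound $H(w)\ge\varepsilon w/(2c)$ gives $t\le2c/\varepsilon<T-1$. Thus each $s\in[-1,1]$ determines a unique $b(s)\in(-1,0)$ with $t=T+s$.

The function

$$\Psi(s)=\max_{|\nu-N|\le\sigma}R_{a,b(s)}(\nu)$$

is continuous, and equals $N+s+o(1)$ by Theorem 2.2(A). The equation $\Psi(s)=N$ therefore has a largest root $s^*$, and $s^*=o(1)$. By Theorem 2.2(B), the estimator $\delta^*=\delta_{a,b(s^*)}$ has maximum risk exactly $N$. This maximum is attained at some $\nu$ with $|\nu-N|\le\sigma$.

Use (2.14) with this $\nu$ and $t'=T+s^*$. If $\delta$ is any estimator with maximum risk at most $N$, then $\bar R(\nu,\delta)\le N=\bar R(\nu,\delta^*)$. Hence

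$$R(0,\delta)-R(0,\delta^*)\ge J(\delta)-J(\delta^*). \tag{2.17}$$

Put $D_0=2\sigma zf_p(T)/(1+\gamma)$, and note that $f_p(T+s)\sim e^{-\gamma s/2}f_p(T)$ for $|s|\le1$. Since $J(\delta)\ge0$, Lemma 2.2 yields

$$0\le R(0,\delta^*)-\rho(p,N)\le\{(1-\tau)^2+o(1)\}D_0 . \tag{2.18}$$

By Theorem 2.1(C), $R(0,\delta^*)\sim2Nf_p(T)$, while $D_0=o(Nf_p(T))$. This proves (A).

For $s^*<s\le1$ we have $\Psi(s)>N$. For $b<b(1)$, the risk at the origin is at most

$$R_{a,b(1)}(0)\sim e^{-\gamma/2}\rho(p,N).$$

It is thus below $\rho(p,N)$, so again the maximum risk exceeds $N$. Therefore $b^*=b(s^*)$, and Theorem 2.1(D) completes (B).

For (C), it remains to reverse the second inequality in (2.18). Let $\delta^\circ$ be the estimator constructed above for $a=a^\circ$. Apply (2.17) with $\delta^\circ$ and its associated prior in place of $\delta^*$, and with $\delta=\delta_{a,b^*}$. Both estimators have $t=T+o(1)$. Lemma 2.2 therefore gives $J(\delta^\circ)=o(D_0)$ and $J(\delta_{a,b^*})\ge\{(1-\tau)^2+o(1)\}D_0$. Hence

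$$R(0,\delta_{a,b^*})-\rho(p,N)\ge R(0,\delta_{a,b^*})-R(0,\delta^\circ)\ge\{(1-\tau)^2+o(1)\}D_0 .$$

Dividing by $\rho(p,N)\sim2Nf_p(T)$ proves (C). ∎

### 2.4. Minimaxity and Monotonicity

We now take $N=p$.

**COROLLARY 2.1.** *As $p\to\infty$, (1.2) holds, and (1.3) holds for each fixed $a\le2$ and for $a=b+2$. If $a\sim-\sqrt{(2/3)p\log p}$, then for large $p$ the estimator $\delta_{a,b^*}$ is proper Bayes and minimax, and*

$$R(0,\delta_{a,b^*})=\rho_p\{1+o(\sqrt{\log p/p})\}.$$

*Proof.* Here $\gamma=1/2$, $\sigma^2=6p$, $\kappa=8/9$ and $z^2=\log(p/48\pi)$. Also $a^\circ=-z\sqrt{2p/3}$ and $\sigma z/\{(1+\gamma)N\}=z\sqrt{8/(3p)}$. The statements about ratios now follow from Theorem 2.3(C).

We have $T=2p+x$ with $x=\sqrt{6p}\,\zeta+(8z^2+55)/9$. Stirling's formula gives

$$2pf_p(T)\sim\sqrt{\frac p{4\pi}}\Big(\frac2e\Big)^{p/2}\exp\Big(-\frac x4-\frac{x^2}{16p}\Big).$$

Since $x^2/(16p)=\frac38(z^2+2)+o(1)$ and $\sqrt{p/4\pi}=\sqrt{12}\,e^{z^2/2}$, this is (1.2). ∎

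Lastly, we compare $\rho_p$ with what the classical conditions allow. Part (A) below is essentially known; see Efron and Morris (1973, 1976) and Berger (1982). We give its short proof for completeness.

**THEOREM 2.4.** *Let $p\ge3$. Consider the minimax estimators $\delta_\phi$ for which $\phi$ is nondecreasing, or is locally absolutely continuous and satisfies (1.1) almost everywhere.*

(A) *Their least risk at the origin is $\rho_p^+=E_0[(W-2p+4)_+^2/W]$.*

(B) *We have $\rho_p^+>\rho_p$ for every $p\ge3$, and (1.4) holds as $p\to\infty$.*

*Proof.* We show that $\phi\le2(p-2)$ in both cases.

Suppose that $\phi$ is nondecreasing, and let $Y\sim\chi^2_{p-2}$. Averaging the risk over $\theta\sim N_p(0,(v-1)I_p)$, with $v>1$, gives

$$0\ge E\Big[\frac{\phi(W)^2}W-\frac{2\phi(W)}v\Big]=\frac{E\{\phi(vY)-Y\}^2-EY^2}{v(p-2)} .$$

Let $v\to\infty$. Fatou's lemma gives $E\{\phi(\infty)-Y\}^2\le EY^2$, so $\phi(\infty)\le2EY=2(p-2)$.

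Suppose instead that (1.1) holds and that $k=\phi-2(p-2)$ is positive somewhere. From that point on, $k$ stays positive and $4wk'\ge k^2$. Then $(1/k)'\le-1/(4w)$ on a half-line, which is impossible for a positive function.

Thus $R(0,\delta_\phi)=E_0[(W-\phi(W))^2/W]$ is minimized by $\phi(w)=\min(w,2p-4)$. This function satisfies Baranchik's condition and (1.1), which proves (A).

The minimizing estimator vanishes on a ball without vanishing identically, so it is not generalized Bayes. Every admissible estimator is generalized Bayes (Brown, 1971), so some estimator dominates it. By strict convexity of the loss, the average of the two is minimax and has risk below $\rho_p^+$ at the origin. Hence $\rho_p<\rho_p^+$.

For $v\ge0$ we have $e^{-v/2}\le f_p(2p-4+v)/f_p(2p-4)\le e^{-v/4}$. With Stirling's formula, this gives $\log\rho_p^+=(p/2)\log(2/e)+O(\log p)$. Comparison with (1.2) yields (1.4). ∎

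## REFERENCES

1. Abramowitz, M., and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. Dover, New York.
2. Alam, K. (1973). A family of admissible minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **1** 517–525.
3. Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. *Math. Comp.* **28** 239–251.
4. Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.
5. Berger, J. (1982). Bayesian robustness and the Stein effect. *J. Amer. Statist. Assoc.* **77** 358–368.
6. Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, pp. 511–528. Academic Press, New York.
7. Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.
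8. Brown, L. D., and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.
9. Chen, S.-Y. (1988). Restricted risk Bayes estimation for the mean of the multivariate normal distribution. *J. Multivariate Anal.* **24** 207–217.
10. Efron, B., and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.* **68** 117–130.
11. Efron, B., and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **4** 11–21.
12. Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.
13. Fourdrinier, D., Strawderman, W. E., and Wells, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* **26** 660–671.
14. Hodges, J. L., and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23** 396–407.
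15. Johnstone, I. M. (1994). On minimax estimation of a sparse normal mean vector. *Ann. Statist.* **22** 271–289.
16. Maruyama, Y. (1998). A unified and broadened class of admissible minimax estimators of a multivariate normal mean. *J. Multivariate Anal.* **64** 196–205.
17. Maruyama, Y., and Matsuda, T. (2023). Minimaxity under half-Cauchy type priors. arXiv:2308.09339.
18. Maruyama, Y., and Matsuda, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.
19. Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
20. Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* **42** 385–388.
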